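# Recurrent Maxout Models for Non-Projective Syntactic Decoding in Logarithmically Many Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recurrent network can compute the score of the best projective dependency tree over $n$ words in about $n$ time steps. We show that the unrestricted, non-projective problem needs far fewer. A recurrent maxout network of width $O(n^3)$ computes the optimal score exactly, for all real arc scores, in $O(\log n)$ steps. No such network of polynomial width can use $o(\log n)$ steps. With ReLU units alone, the construction takes $O(\log^2 n)$ steps. It also places the maximum spanning arborescence problem, with weights written in binary, in $\mathsf{AC}^1$.

## 1 Introduction

Neural dependency parsers lose little accuracy when their tree decoder is removed and each word simply takes its best-scoring head. One proposed explanation is that recurrent layers can do the decoding themselves. This raises a quantitative question: how much recurrence does exact decoding take? We answer it, up to a constant factor, for arc-factored scores and maxout networks of polynomial width.

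**The context.** Schluter (2019) simulates the projective decoder of Eisner (1996) with a ReLU network that has $O(n^2)$ hidden units and outputs the optimal score after $n+1$ steps. The parser that motivates her study (Dozat and Manning, 2017), however, searches over all trees. The standard decoder for that problem is the Chu–Liu–Edmonds algorithm (Chu and Liu, 1965; Edmonds, 1967; McDonald et al., 2005).

This algorithm is harder to simulate than a chart parser. It contracts cycles that change discontinuously with the scores, whereas a ReLU or maxout network is continuous. Its contractions can also be nested $\Omega(n)$ deep. We give a recurrence that recovers the outcome of all the contractions without performing any of them.

**Our contributions.**

1. We show that exact decoding, projective or not, takes $\Omega(\log n)$ steps in any recurrent maxout or ReLU network of polynomial width, whatever its weights (Theorem 1). This is a short reduction from a known bound on parametric shortest paths.
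2. Our main result is a matching construction for non-projective trees. A fixed update, using only sums, differences, minima and maxima, yields the optimal score after $7\lfloor\log_2(n+1)\rfloor$ rounds (Theorem 2). It runs at width $O(n^3)$ in $O(\log n)$ maxout steps or $O(\log^2 n)$ ReLU steps (Theorem 3).

   The network is wider than Schluter's, but width times steps is still cubic up to logarithmic factors. To our knowledge, no exact polynomial-size network of sublinear depth was known for this problem.
3. At width $O(n^4\log n)$, the same number of steps produces new arc scores on which greedy head selection returns the optimal tree whenever it is unique (Corollary 3.1). For integer scores in binary, an optimal tree can be found in $\mathsf{AC}^1\subseteq\mathsf{NC}^2$ (Corollary 3.2). The best earlier bound we know is $\mathsf{AC}^2\subseteq\mathsf{NC}^3$, from Lovász (1985).

## 2 Preliminaries

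**Trees and scores.** The nodes are $N=\{0,1,\dots,n\}$, where $0$ is the root and the others are words. Each arc from a head $h$ to a word $m\ne h$ has a real score $x(h,m)$. A dependency tree gives every word one head and has no cycle. Its score is the sum of its arc scores, and $F(x)$ denotes the largest score of a tree.

A tree is projective if every word lying strictly between the ends of an arc descends from that arc's head. We write $p^+=\max(p,0)$ and take logarithms to base 2.

**Recurrent networks.** A recurrent network with maxout units (Goodfellow et al., 2013) starts from $\mathbf h_0=0$ and computes

$$\mathbf h_t[i]=\max_{1\le k\le k_i}\big(b_{ik}+\mathbf W_{ik}\cdot\mathbf h_{t-1}+\mathbf Z_{ik}\cdot\mathbf x_t\big).$$

Its *width* is $\sum_i k_i$, so every argument of every maximum is counted. A ReLU network is the special case in which each unit has two arguments, one of them zero.

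The scores are supplied as $\mathbf x_1$, and later inputs are zero. The network *decodes in $\tau$ steps* if a fixed linear function of $\mathbf h_\tau$ equals the optimal score for all real $x$. As in Schluter (2019), the network may depend on $n$.

**Parametric shortest paths.** The lower bound uses the following result.

**Fact** (Carstensen, 1983; Mulmuley and Shah, 2001). *There is a constant $\gamma>0$ with the following property. For every large $n$, some directed acyclic graph on at most $n$ vertices, with edge lengths affine in a parameter $\lambda$, has a source-to-sink distance with at least $n^{\gamma\log n}$ linear pieces as a function of $\lambda$.*

## 3 Related Work

**Exact networks for spanning trees.** Hertrich and Sering (2025) compute the weight of an undirected minimum spanning tree with ReLU networks of size $O(n^3)$ and depth $O(n\log n)$. For directed trees, size $O(n^3)$ follows from the star–mesh circuits of Fomin et al. (2016), which eliminate the nodes one after another. Hertrich and Stargalla (2026) record this bound and prove that input-convex networks need size $2^{\Omega(n)}$ for the directed problem. The subtractions in our recurrence are therefore necessary.

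A recent general construction turns Boolean optimisation circuits into polynomial-size circuits that are exact on real inputs (arXiv:2612.21167). We know of no sublinear depth bound for our problem obtained in that way. When size is unrestricted, two hidden ReLU layers suffice for any continuous piecewise linear function (Brunck et al., 2026), so a growing lower bound on steps must restrict the width.

**Parallel decoding.** The algorithm of Lovász (1985) has $O(\log n)$ contraction phases, each with an all-pairs shortest path computation. This amounts to $O(\log^2 n)$ successive min-plus products, with branching between phases. Fischer and Oshman (2019) use single-source computations in their place. We remove both the branching and one logarithmic factor from Lovász's bound.

For undirected graphs, Maggs and Plotkin (1988) obtain the optimal tree from a minimax path closure, and Awerbuch and Shiloach (1987) save a logarithmic factor by overlapping merging with pointer jumping. Our recurrence is a directed counterpart of these two ideas. Its limit is essentially the irreducible cost matrix of Dutta and Mishra (2012), and its analysis uses heavy paths (Sleator and Tarjan, 1983).

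**Hardness.** Mulmuley and Shah (2001) derive parallel lower bounds from the Fact above, and Telgarsky (2016) bounds network depth by counting linear pieces. Theorem 1 combines these arguments.

We do not use the conditional cubic time bound stated by Schluter (2019). Its proof places $n^{3k-k\epsilon}$ in $n^{o(3k)}$, which fails for fixed $\epsilon<3$. The closely related min-plus product has since been computed in truly subcubic time (Alman and Vassilevska Williams, 2026).

## 4 A Lower Bound on the Number of Steps

**Theorem 1.** *For large $n$, if a recurrent maxout network of width $s$ decodes in $\tau$ steps, then $\tau\log s\ge\gamma\log^2 n$. This holds for projective and for unrestricted trees, with or without the requirement that the root have one child.*

*Proof.* Take the graph from the Fact and delete the vertices that lie on no source-to-sink path. Pad it with isolated vertices and number it topologically, with source $0$ and sink $n$. Fix a bounded interval of $\lambda$ with all breakpoints in its interior. Let $B\ge1$ bound the absolute edge lengths on this interval, and let $M=3nB$.

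Give the arcs the following non-negative costs, and let scores be negated costs.

- An edge $h\to m$ of the graph costs its length plus $M(m-h)$.
- An arc $m+1\to m$ costs $0$.
- Every other arc costs $M(n+1)$.

Every tree contains a path from $0$ to $n$. If this path uses only edges of the graph, it costs $Mn$ plus its length, which is at most $Mn+nB$. Otherwise it costs at least $M(n+1)-nB$, which is larger.

Conversely, a source-to-sink path of the graph extends to a tree at no cost, by attaching each skipped word to its right neighbour. This tree is projective and its root has one child. In every version of the problem, then, the least cost is $Mn$ plus the distance from $0$ to $n$. It has at least $n^{\gamma\log n}$ linear pieces.

Now consider an interval on which $\mathbf h_{t-1}$ is affine in $\lambda$. There, unit $i$ of $\mathbf h_t$ is a maximum of $k_i$ affine functions and has at most $k_i-1$ breakpoints. The interval therefore splits into at most $s$ intervals on which $\mathbf h_t$ is affine. The output has at most $s^\tau$ pieces, so $s^\tau\ge n^{\gamma\log n}$. □

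## 5 Recurrent Decoding without Contractions

We first pass from scores to costs. Let $\mu$ be the largest arc score. For a word $u$ and a node $v\neq u$, put $c(u,v)=\mu-x(v,u)\ge0$. Also put $c(0,v)=0$ and $c(u,u)=0$.

From here on, edges point from dependents to heads. A dependency tree is then a spanning tree directed towards $0$, and $F(x)$ is $n\mu$ minus the least cost of such a tree.

Let $K$ be the least power of two that is at least $n$. In Algorithm 1 all indices range over $N$, and each line is applied to all pairs simultaneously.

> **Algorithm 1** Non-projective decoding without contractions.
>
> 1. $U\leftarrow c$
> 2. **repeat** lines 3–6 exactly $7\lfloor\log(n+1)\rfloor$ times
> 3. $\quad G(a,u)\leftarrow\max_v\big[\,U(a,v)-U(a,u)-(c(u,v)-U(u,a))^+\big]$
> 4. $\quad E(a,b)\leftarrow\max_u\,\min\{G(a,u),\;U(a,b)-U(a,u)\}$
> 5. $\quad L(a,v)\leftarrow\max_b\big[\min\{U(a,v),\,U(a,b)\}-K\,E(a,b)\big]$
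> 6. $\quad U(a,v)\leftarrow\min_u\big[\,U(a,u)+(U(u,v)-L(u,a))^+\big]$
> 7. **return** $n\mu-\sum_{u=1}^{n}\min_{v<u}U(u,v)$

**Theorem 2.** *Algorithm 1 returns $F(x)$ for all real scores $x$.*

**Idea of the proof.** A run of Chu–Liu–Edmonds defines a matrix $D$ from which the optimum can be read off. The matrices $U$ and $L$ always bound $D$ from above and from below.

Line 6 improves the upper bound. Since it subtracts an estimate of an entry of $D$, it needs a lower bound, which lines 3–5 supply. Line 3 measures how far row $a$ of $U$ violates inequalities that $D$ satisfies. Line 4 keeps only the violations below a cut-off $U(a,b)$. Line 5 truncates the row at the cut-off and pays for those violations.

A part of $U$ that is already correct is thus certified at no loss, however wrong the rest may be. We show that the size of the contracted sets known to be correct doubles every seven rounds.

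**Blocks and exits.** The following run of Chu–Liu–Edmonds is used only in the analysis. It treats the root like any other node.

Start with the singletons of $N$ as *blocks*. When a block $S\ne N$ is created, give it the weight

$$y_S=\min_{u\in S,\;v\notin S}\Big[c(u,v)-\sum_{T:\;u\in T\subsetneq S}y_T\Big],$$

where $T$ ranges over earlier blocks. Call one minimising edge $(u,v)$ the *exit* of $S$.

While there are at least two maximal blocks, their exits form at least one cycle among them. Create the union of the blocks on one such cycle, as their parent. Stop when $N$ is created, and set $y_N=0$.

The blocks form a tree under inclusion, and the exit of each child leads to the next child in the cycle. Define

$$D(u,v)=\sum_{S:\;u\in S,\;v\notin S}y_S,\qquad H(u,S)=\sum_{T:\;u\in T\subseteq S}y_T,\qquad Y(u)=H(u,N).$$

For $u\ne v$, we have $D(u,v)=H(u,S)$ where $S$ is the largest block containing $u$ but not $v$.

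**Lemma 2.1.** *The weights $y_S$ are non-negative, and the following hold.*

*(a) $D\le c$. If $(u,v)$ is the exit of $S$, then $c(u,v)=D(u,v)=H(u,S)$.*

*(b) For all nodes $a,u,v$,*

$$(D(u,v)-D(u,a))^+=(D(a,v)-D(a,u))^+.\tag{1}$$

*(c) $D(a,u)-D(u,a)=Y(a)-Y(u)$. If some block contains $a$ and $u$ but not $v$, this also equals $D(a,v)-D(u,v)$.*

*(d) For all $a,b$, there is a simple path of exits from $a$ to $b$ along which $D(a,\cdot)$ never decreases. There is also one from $b$ to $a$ along which it never increases.*

*(e) The least cost of a spanning tree directed towards $0$ is $\sum_{u=1}^n\min_{v<u}D(u,v)$.*

*Proof.* By the definition of $y_S$, every edge $(u,v)$ leaving $S$ has $c(u,v)\ge H(u,S)$, with equality for the exit. An edge leaving a block also leaves one of its children, if it has any. Together with $c\ge0$, this gives $y_S\ge0$. The exit of $S$ ends inside the parent of $S$, so (a) follows.

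(b) The blocks containing $a$ form a chain. Those that miss $v$ form an initial segment of it, and so do those that miss $u$. The right side of (1) is therefore the total weight of the blocks containing $a$ and $u$ but not $v$. By symmetry, so is the left side.

(c) In each of the three differences, only the blocks containing exactly one of $a$ and $u$ contribute. Under the stated hypothesis, all these blocks miss $v$.

(d) By induction on the tree of blocks, each block is strongly connected by exits lying inside it. Let $\{a\}=S_0\subset S_1\subset\cdots$ be the blocks containing $a$. The *level* of a node is the least $j$ for which it lies in $S_j$. The value $D(a,\cdot)$ is a non-decreasing function of the level.

Suppose $b$ has level $j>0$. Take a path of exits from $a$ to $b$ inside $S_j$, and let $u$ be its last node in $S_{j-1}$. By induction on $j$, the part up to $u$ can be replaced by a path of non-decreasing level. For the other direction, cut a path from $b$ to $a$ inside $S_j$ at its first node in $S_{j-1}$, and continue inductively. Removing cycles preserves monotonicity.

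(e) A tree directed towards $0$ leaves every block that misses $0$. Since $c\ge D$, it costs at least $\sum_{S\not\ni0}y_S$.

Conversely, we claim that for every block $S$ and every $r\in S$, some tree spanning $S$ and directed towards $r$ costs $\sum_{T\subseteq S,\;r\notin T}y_T$. In the child containing $r$, take the tree given by induction. In any other child $T$, with exit $(u,v)$, take the tree directed towards $u$ and add the exit. By (a), this tree and the exit together cost the total weight of the blocks contained in $T$. The exits lead round the cycle to the child containing $r$, which proves the claim.

The least cost is therefore $\sum_{S\not\ni0}y_S$. Finally, $\min_{v<u}D(u,v)$ is the total weight of the blocks whose smallest node is $u$. □

Write $U_t$ for the matrix $U$ after $t$ rounds, and $G_t,E_t,L_t$ for the matrices computed from it. We drop the subscript when the time is fixed.

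**Lemma 2.2.** *For all $t$, we have $0\le L_t\le D\le U_{t+1}\le U_t\le c$.*

*Proof.* Assume $D\le U_t\le c$, which holds for $t=0$. Then $U=U_t$ is non-negative and has zero diagonal. Taking $v=u$ in line 3 gives $G\ge0$, and taking $u=b$ in line 4 gives $E\ge0$. Also $E(a,a)=0$, so taking $b=a$ in line 5 gives $L\ge0$.

Fix $a,b$ and let $\psi(v)=\min\{U(a,v),U(a,b)\}$. We claim that every edge $(u,v)$ satisfies

$$\psi(v)-\psi(u)-(c(u,v)-U(u,a))^+\le E(a,b).\tag{2}$$

If $U(a,u)\ge U(a,b)$, the left side is at most $0$. Otherwise $\psi(u)=U(a,u)$, and the left side is bounded both by $G(a,u)$ and by $U(a,b)-U(a,u)$. This proves (2).

Given a node $z$, take the first path of Lemma 2.1(d), from $a$ to $z$. By Lemma 2.1(a) and (1), each of its edges satisfies

$$(c(u,v)-U(u,a))^+\le(D(u,v)-D(u,a))^+=D(a,v)-D(a,u).$$

The path has at most $n\le K$ edges, and $\psi(a)=0$. Summing (2) along it gives $\psi(z)\le D(a,z)+K\,E(a,b)$. Since $b$ was arbitrary, $L\le D$.

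By (1), every term in line 6 is now at least

$$D(a,u)+(D(u,v)-D(u,a))^+=D(a,u)+(D(a,v)-D(a,u))^+\ge D(a,v).$$

The term with $u=a$ equals $U(a,v)$, because $L(a,a)=0$. Hence $D\le U_{t+1}\le U_t$. □

**Settled blocks.** Call a pair $(u,v)$ *exact* at time $t$ if $U_t(u,v)=D(u,v)$. Call a node $a$ of a block $S$ *settled in $S$* at time $t$ if

- **(S1)** $(a,u)$ and $(u,a)$ are exact for all $u\in S$, and
- **(S2)** $U_t(a,v)\le c(u,v)+Y(a)-Y(u)$ for all $u\in S$ and $v\notin S$.

A block is *settled* if all its nodes are settled in it. By Lemma 2.2, these properties persist once they hold. Singletons are settled at time $0$.

**Lemma 2.3.** *Suppose $a$ is settled in $S$ at time $t$. Then:*

*(a) $(a,v)$ is exact whenever an exit $(u,v)$, of any block, has $u\in S$ and $v\notin S$;*

*(b) $L_t(a,v)=D(a,v)$ for all $v\in S$;*

*(c) $L_t(a,v)\ge H(a,S)$ for all $v\notin S$.*

*Proof.* For (a), condition (S2) and Lemma 2.1(a, c) give $U(a,v)\le D(u,v)+Y(a)-Y(u)=D(a,v)$.

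Next we show that $G(a,u)=0$ for all $u\in S$. If $v\in S$, then (S1) and (1) give

$$U(a,v)-U(a,u)\le(D(u,v)-D(u,a))^+\le(c(u,v)-U(u,a))^+.$$

If $v\notin S$, then (S1), (S2) and Lemma 2.1(c) give $U(a,v)-U(a,u)\le c(u,v)-U(u,a)$. So no term in line 3 is positive.

Every $u\notin S$ has $U(a,u)\ge D(a,u)\ge H(a,S)$. Line 4 therefore gives $E(a,b)=0$ whenever $U(a,b)\le H(a,S)$.

For (b), take $b=v$ in line 5. For (c), let $b$ be the end of the exit of $S$. This node lies in the parent of $S$, so (a) gives $U(a,b)=D(a,b)=H(a,S)$. Its term in line 5 equals $H(a,S)$. □

**Lemma 2.4.** *Every block $S$ is settled at time $7\lfloor\log|S|\rfloor$.*

*Proof.* We use induction on $|S|$. Let $|S|\ge2$ and $t=7(\lfloor\log|S|\rfloor-1)$.

Descend from $S$ to a singleton $\{a\}$, always entering a largest child. Call $\{a\}$ and the children not entered the *pieces*. They partition $S$ and each has size at most $|S|/2$. By induction, all pieces are settled at time $t$.

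Write $\varphi=D(a,\cdot)$, which is constant on each piece. If $u\ne a$ lies in the piece $T$, then $T$ is the largest block containing $u$ but not $a$, so $D(u,a)=H(u,T)$. For $u$ and $v$ in different pieces we thus have $D(u,v)\ge D(u,a)$, and (1) becomes

$$D(u,v)=D(u,a)+(\varphi(v)-\varphi(u))^+.\tag{3}$$

*Joining two exact pairs.* Let $u,w,v$ lie in three different pieces, with $w\ne a$ and with $\varphi(w)$ weakly between $\varphi(u)$ and $\varphi(v)$. Suppose that $(u,w)$ and $(w,v)$ are exact and that the piece of $w$ is settled. Lemma 2.3(c) gives $L(w,u)\ge D(w,a)$. By (3), the next value of $U(u,v)$ is at most

$$D(u,a)+(\varphi(w)-\varphi(u))^++(\varphi(v)-\varphi(w))^+=D(u,v).$$

So $(u,v)$ is exact one round later.

*Collapsing a path.* Fix $b\in S\setminus\{a\}$ and take either path constructed in Lemma 2.1(d), from $a$ to $b$ or from $b$ to $a$. Its levels are monotone, so it stays in $S$.

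Let $w_0$ be its first node. Given $w_i$, lying in the piece $T_i$, let $w_{i+1}$ be the node following the path's last visit to $T_i$. Stop at the node $w_r$ whose piece contains the end of the path. The pieces $T_0,\dots,T_r$ are distinct, $\varphi$ is monotone along $w_0,\dots,w_r$, and $a$ is $w_0$ or $w_r$. By Lemma 2.3(a), the pair $(w_i,w_{i+1})$ is exact once $T_i$ is settled.

For $i<j$, put $z=|T_i|+\dots+|T_{j-1}|$. We show by induction on $j-i$ that

$$(w_i,w_j)\text{ is exact at time }7\lfloor\log z\rfloor+2.\tag{4}$$

Choose $l$ with $i\le l<j$ so that the summands before $|T_l|$ total at most $z/2$, and likewise those after it. Consider the pairs

$$(w_i,w_l),\qquad(w_l,w_{l+1}),\qquad(w_{l+1},w_j),$$

omitting any whose ends coincide. At time $7\lfloor\log z\rfloor$ the pieces $T_i,\dots,T_{j-1}$ are settled, so the middle pair is exact. The outer pairs are also exact by then, by (4) for shorter ranges. At most two joins now give (4).

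Apply the same split to $i=0$ and $j=r$. The outer ranges each have total size at most $|S|/2$, so their pairs are exact at time $t+2$. The middle pair is exact at time $t$. Hence $(w_0,w_r)$ is exact at time $t+4$.

*Settling $a$.* For the path from $b$ to $a$, the pair $(w_0,w_r)$ is $(b,a)$. For the path from $a$ to $b$, it is $(a,w_r)$, where $w_r$ lies in the piece of $b$. In that case

$$U(w_r,b)=D(w_r,b)\le H(w_r,T_r)\le L(w_r,a).$$

One more round therefore gives $U(a,b)\le\varphi(w_r)=\varphi(b)$. So $a$ satisfies (S1) at time $t+5$.

Now let $u\in S\setminus\{a\}$ and $v\notin S$. We have $L(u,a)\ge D(u,a)$ by Lemma 2.3(c), and $c(u,v)\ge D(u,v)\ge D(u,a)$. Line 6 gives

$$U_{t+6}(a,v)\le D(a,u)+c(u,v)-D(u,a)=c(u,v)+Y(a)-Y(u).$$

For $u=a$ the same bound follows from $U\le c$. So $a$ is settled in $S$ at time $t+6$.

*Settling the other nodes.* Let $u\in S$. Lemma 2.3(b) gives $L_{t+6}(a,u)=\varphi(u)$. Hence, for every $v$,

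$$U_{t+7}(u,v)\le D(u,a)+(U_{t+6}(a,v)-\varphi(u))^+.$$

If $v\in S$ lies outside the piece of $u$, the right side is $D(u,v)$ by (3). Pairs within one piece are already exact, so (S1) holds for every node of $S$.

If $v\notin S$, then $U_{t+6}(a,v)\ge\varphi(v)\ge\varphi(u)$, and the right side equals $U_{t+6}(a,v)+Y(u)-Y(a)$. By (S2) for $a$, this is at most $c(w,v)+Y(u)-Y(w)$ for every $w\in S$. This is (S2) for $u$. So $S$ is settled at time $t+7$. □

*Proof (of Theorem 2).* Lemma 2.4 with $S=N$ shows that $U=D$ after the last round. By Lemma 2.1(e), line 7 returns $F(x)$. □

**Running Algorithm 1 in a recurrent network.** Every round is the same function of $(U,c)$, so one set of recurrent weights suffices.

**Theorem 3.** *For every $n\ge2$, a recurrent maxout network of width $O(n^3)$ decodes unrestricted dependency trees in $O(\log n)$ steps. A recurrent ReLU network of width $O(n^3)$ does so in $O(\log^2 n)$ steps. On $\beta$-bit integer scores, all activations of both networks are integers of $\beta+O(\log n)$ bits.*

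*Proof.* Each of lines 3–6 takes $O(n^2)$ maxima or minima of $n+1$ terms. Since $\min(p,q)=p-(p-q)^+$, each term is a linear combination of earlier values and one ReLU of them. A round is therefore a feed-forward maxout network with $O(1)$ layers, total width $O(n^3)$ and no biases. It copies forward the $O(n^2)$ values needed later, including $c$ and $\mu$.

For ReLU units, use

$$p=p^+-(-p)^+,\qquad \max(p,q)=(p-q)^++q^+-(-q)^+,$$

and evaluate each maximum by a balanced binary tree. A round then has $O(\log n)$ layers, still of total width $O(n^3)$.

In the same way, build a prologue that computes $(U_0,c,\mu)$ from the scores, and an epilogue that computes line 7. Add a junction layer that receives the sum of the outputs of the prologue and of the round network. The junction feeds both the round network and the epilogue.

Let the hidden state be the concatenation of all these layers, each reading its predecessors' values from the previous time step. There are no biases, so a layer with zero input has zero output. The scores therefore pass through the prologue once and then circulate through the round network. At no time are both inputs of the junction non-zero.

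After the required number of rounds and one pass through the epilogue, $F(x)$ is a fixed linear function of the hidden state. This gives the stated step counts. The bound on activations follows from $0\le U\le c$ and $K<2n$. □

**Corollary 3.1.** *The bounds of Theorem 3 also hold for trees whose root has exactly one child. For unrestricted trees, networks of width $O(n^4\log n)$, with the same step bounds, compute scores $x'(h,m)$ with the following property. Whenever the optimal tree is unique, the head of each word $m$ in that tree is the unique maximiser of $x'(\cdot,m)$.*

*Proof.* Let $\Delta$ be the largest arc score minus the smallest. The prologue can compute it, and any two tree scores differ by at most $n\Delta$.

For the first claim, subtract $n\Delta$ from every root arc and add $n\Delta$ to the result, following the reweighting of Stanojević and Cohen (2021).

For the second, take a word $m$, a bit position $i$ and a bit $\epsilon$. Subtract $n\Delta$ from every arc $h\to m$ for which the $i$th bit $h_i$ differs from $\epsilon$. Let $F_{m,i,\epsilon}$ be the resulting optimum. If some possible head of $m$ has $i$th bit $\epsilon$, this is the best score of a tree in which the head of $m$ has that bit.

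Compute these $O(n\log n)$ values in parallel, and set $x'(h,m)=\min_iF_{m,i,h_i}$. For the optimal head this equals $F(x)$. Any other head differs from it in some bit, so by uniqueness its value is smaller. □

**Corollary 3.2.** *For integer scores written in binary, an optimal unrestricted tree is computable by uniform Boolean circuits of polynomial size, unbounded fan-in and depth $O(\log n)$.*

*Proof.* Number the arcs $0,\dots,n^2-1$, and replace the score $x_j$ of arc $j$ by $2^{n^2}x_j+2^j$. The new optimal tree is unique, and it is optimal for the old scores.

Adding or subtracting two integers takes constant depth, as does taking the maximum of polynomially many (Chandra et al., 1984). Multiplication by $K$ is a shift. Each round of Algorithm 1 therefore has constant depth, and all numbers keep polynomial length. The sums and multiples outside the loop take depth $O(\log n)$. The heads are then read off as in Corollary 3.1. □

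## 6 Concluding Remarks

For recurrent maxout networks of polynomial width, exact non-projective decoding takes $\Theta(\log n)$ steps, and cubic width is enough. This concerns what networks can represent. It does not show that trained parsers, whose width is fixed, learn such a computation.

Three questions are left open here. For ReLU units alone, our bounds on the number of steps are $\Omega(\log n)$ and $O(\log^2 n)$. We have not shown that cubic width is necessary. Finally, our construction does not enforce projectivity. The classical polylogarithmic-time method for chart recurrences uses about $n^6$ operations (Rytter, 1988), and we do not know whether subtraction can bring projective decoding down to near-cubic size at that depth.
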